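\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}

\title[Shepilov's Theorem and Flatness]{Shepilov's Subgradient Theorem Characterizes Flatness among Cocompact Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In Euclidean space, the normalized subgradient method with non-summable diminishing step-sizes approaches the solution set of a convex function whenever this set is nonempty and bounded, and it terminates whenever the set has interior points. We prove that, on a Hadamard manifold with cocompact isometry group, each of these statements holds if and only if the manifold is flat. In the nonflat case there are a smooth strongly convex function and a non-summable diminishing step-size sequence for which the iterates go to infinity. If the manifold is also real analytic, for instance homogeneous, the step-sizes can be taken nonincreasing. Behind this lies a splitting theorem valid on all Hadamard manifolds: either statement forces every geodesic ray that is bounded modulo isometries to be tangent to the Euclidean de Rham factor. Cocompactness cannot be dropped, since both statements hold on some nonflat Hadamard manifolds in every dimension $n\ge2$. In contrast, Shor's finite termination theorem for constant step-sizes characterizes Euclidean space among all Hadamard manifolds.
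\end{abstract}

\maketitle

\section{Introduction}

Given a convex function $f:\R^n\to\R$ with solution set $S$, the normalized subgradient method generates the sequence
\[
x^{k+1}=x^k-\lambda_k\,g^k/\|g^k\|,\qquad g^k\in\partial f(x^k).
\]
Its classical theory goes back to Shor, Ermol'ev and Polyak; see \cite{Polyak,Shor}. Shor showed that a constant step-size $\lambda$ gives finite termination if $S$ contains a ball of radius greater than $\lambda/2$. Shepilov \cite{Shepilov} studied the method under the non-summable diminishing condition
\begin{equation}\label{eq:steps}
\lambda_k>0,\qquad \lim_{k\to\infty}\lambda_k=0,\qquad \sum_k\lambda_k=\infty .
\end{equation}
Two of his conclusions, to which we refer as Shepilov's theorem, are the following. They hold for every convex $f$, every starting point and all step-sizes satisfying \eqref{eq:steps}.
\begin{itemize}
\item[(S1)] If $S$ is nonempty and bounded, then the method is finite or $d(x^k,S)\to0$.
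\item[(S2)] If $\operatorname{int}(S)\neq\emptyset$, then the method is finite.
\end{itemize}

On Riemannian manifolds, the method was first analyzed under nonnegative sectional curvature \cite{BentoMelo,FO}. Curvature bounded from below was treated in \cite{WLWY} for feasibility problems, in \cite{FLP,Wang} for minimization, in particular with square-summable step-sizes, and in \cite{ZS} for a projected method on bounded sets. For horospherically convex sublevel sets, no lower bound is needed \cite{LLN}. In the other direction, negative curvature is known to increase the number of oracle calls required for a given accuracy \cite{CB1,CB2,HM}, and tight bounds in high-dimensional hyperbolic space were recently obtained in \cite{Cri,Wu}. These bounds concern a finite number of iterations, and do not decide whether the method converges for a fixed function.

The closest work to ours is that of Bento, Cruz Neto, Lopes and Melo \cite{BCLM}, who ask how much of the Euclidean theory survives on Hadamard manifolds with lower bounded curvature. Their introduction announces (S1) and (S2) in that setting. What their proofs establish is (S2) for bounded sequences of iterates \cite[Theorem~3.4]{BCLM} and, for nonempty bounded $S$, the alternative that either $d(x^k,S)\to0$ or the iterates go to infinity \cite[Corollary~3.8]{BCLM}. Thus it remained to decide on which manifolds Shepilov's theorem is true.

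We answer this question for all Hadamard manifolds $M$ with cocompact isometry group. This class contains the hyperbolic spaces, the cones of positive definite matrices with the affine-invariant metric, all other homogeneous Hadamard manifolds, and the universal covers of compact manifolds of nonpositive curvature. Our results are as follows.
\begin{enumerate}
\item[a.] If a Hadamard manifold satisfies (S1) or (S2), then every geodesic ray that stays in a compact set modulo isometries is tangent to the Euclidean de Rham factor (Theorem~\ref{thm:main}).
\item[b.] If the isometry group of $M$ is cocompact, then each of (S1) and (S2) is equivalent to flatness. If $M$ is also real analytic, this remains true when only nonincreasing step-sizes are allowed (Corollary~\ref{cor:rigid}).
\item[c.] Shor's theorem for constant step-sizes fails on every nonflat Hadamard manifold, whatever the step-size and the radius of the ball (Theorem~\ref{thm:constant}).
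\item[d.] Both (S1) and (S2) hold if the maps $\exp_p$ are Lipschitz, locally uniformly in $p$. This covers nonflat examples in every dimension $n\ge2$ (Proposition~\ref{prop:positive}).
\end{enumerate}
In particular, the unconditional statements announced in \cite{BCLM} fail on every nonflat cocompact Hadamard manifold, the Poincar\'e disk included. The two results quoted above from the body of that paper are not affected. In (a) and (b), the step-sizes of the counterexamples are constructed together with the objective; they are not prescribed in advance.

The main difficulty is the shortage of convex functions. In variable curvature, half-spaces need not be convex, and in our generality a geodesic may cross flat regions or bound a flat strip. We show that, wherever a line following a geodesic meets curvature both ahead and behind, the squared distance to that geodesic has compactly supported perturbations that preserve convexity and have any prescribed small gradient. These perturbations drive a zigzag along the geodesic, against the direction in which the objective decreases.

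Section~\ref{sec:prelim} contains the geometric and convex-analytic tools. Section~\ref{sec:method} recalls the method and proves the results above. Section~\ref{sec:concl} closes with some open questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $M$ is a smooth Hadamard manifold of dimension $n\ge2$. No lower curvature bound is assumed. We write $\log_x:=\exp_x^{-1}$ and denote closed balls by $B[x,R]$. We use the following standard facts \cite{BH,Sakai}. The distance $d$ is jointly convex. The map $\log_x$ and the projection onto a closed convex set are $1$-Lipschitz. The function $\frac12d^2(\cdot,p)$ has gradient $-\log_xp$ at $x$, and its Hessian is at least the metric. Consequently, $\sqrt{1+d^2(\cdot,p)}$ is smooth and $1$-Lipschitz, with positive definite Hessian.

An orthonormal frame $E=(E_1,\dots,E_n)$ determines the geodesic $\gamma:\R\to M$ with $\gamma'(0)=E_1$, the parallel frames $E(t)$ along $\gamma$, and the global Fermi coordinates
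\[
\Phi_E(t,y)=\exp_{\gamma(t)}\Big(\sum_{i=1}^{n-1}y_iE_{i+1}(t)\Big),\qquad (t,y)\in\R\times\R^{n-1}.
\]
Let $g_E$ be the metric of $M$ in these coordinates. It depends continuously on $E$, with all derivatives on compact sets, and it does not change when $E$ is moved by an isometry. Moreover, $g_{E(s)}$ is the translate of $g_E$ by $s$ in the variable $t$. With $e_1,\dots,e_{n-1}$ the standard basis of $\R^{n-1}$, we put
\[
c(t,w):=\Phi_E(t,we_1),\qquad h:=\tfrac12d^2(\cdot,\gamma)=\tfrac12|y|^2 .
\]
The projection $\pi$ onto $\gamma$ sends $(t,y)$ to $\gamma(t)$. Hence $t$ is $1$-Lipschitz and $\|\partial_t\|\ge1$. The function $h$ is smooth and convex, and $\grad h(x)=-\log_x\pi(x)$. Define
\[
Q(E):=\{y\in\R^{n-1}:\ \|\partial_t\|=1\text{ at }(t,y)\text{ for all }t\in\R\}.
\]
If $y\in Q(E)$, then $\Phi_E(\cdot,y)$ is a geodesic parallel to $\gamma$. By the flat strip theorem, every geodesic parallel to $\gamma$ has this form. The union $P(\gamma)$ of these geodesics is closed and convex, and it splits isometrically with $t$ as a Euclidean coordinate \cite[II.2.13, II.2.14]{BH}.

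We call a tangent vector \emph{Euclidean} if it is a value of a parallel vector field on $M$, that is, if it is tangent to the Euclidean de Rham factor. Thus $M$ is flat if and only if all vectors are Euclidean. If $P(\gamma)=M$, then $t$ is affine along geodesics, so $\grad t$ is parallel and $\gamma'(0)$ is Euclidean.

The isometry group $G$ of $M$ acts properly on the unit tangent bundle and on the bundle of orthonormal frames. The geodesic flow and the flow $E\mapsto E(t)$ descend to the quotients, which are locally compact and metrizable. A unit vector or a frame is called \emph{recurrent} if its class lies in a compact minimal invariant set of the corresponding flow. Recall that every nonempty compact invariant set contains a minimal one, in which all forward and all backward half-orbits are dense.

A frame is recurrent if and only if its first vector is. Indeed, minimal sets project to minimal sets. Conversely, the preimage of a compact minimal set of vectors is compact, so it contains a minimal set, which projects onto the given one. Hence some frame over a recurrent vector is recurrent. So are all the others, because the action of $O(n-1)$ on $E_2,\dots,E_n$ commutes with $G$ and with the flow.

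A geodesic ray is \emph{bounded modulo isometries} if it is contained in $G\cdot C$ for some compact $C\subset M$. If $G$ is cocompact, every ray has this property.

\begin{lemma}\label{lem:frame}
Suppose that some geodesic ray is bounded modulo isometries and has non-Euclidean velocity. Then there is a recurrent frame $E$ such that $we_1\notin Q(E)$ for all $w>0$. If $M$ is real analytic, then $we_1\notin Q(E)$ for all $w\ne0$.
\end{lemma}

\begin{proof}
The distance from a unit vector to the subspace of Euclidean vectors is continuous, and it is invariant under $G$ and under the geodesic flow. A minimal subset of the $\omega$-limit set of the ray therefore provides a recurrent non-Euclidean vector. Let $\gamma_0$ be its geodesic, so that $P:=P(\gamma_0)\neq M$.

Take $z\notin P$, let $p$ be its projection onto $P$, and let $\gamma$ be the geodesic parallel to $\gamma_0$ with $\gamma(0)=p$. Then $P(\gamma)=P$. The unit vector $E_2$ pointing from $p$ to $z$ is orthogonal to $E_1:=\gamma'(0)$. By convexity of $d(\cdot,P)$, we have $\exp_p(wE_2)\notin P$ for all $w>0$. Thus any frame $E$ beginning with $E_1,E_2$ satisfies $we_1\notin Q(E)$ for $w>0$.

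To see that $E$ is recurrent, write $\gamma=\Phi_{E^0}(\cdot,y_0)$, where $E^0$ is a recurrent frame along $\gamma_0$. The map $E'\mapsto\partial_t\Phi_{E'}(0,y_0)$ is continuous and $G$-equivariant, and it sends $E^0(t)$ to $\gamma'(t)$. It intertwines the two flows on the orbit of $E^0$, hence on the minimal set in which this orbit is dense. The image of that set is a compact minimal set containing the class of $\gamma'(0)$.

Finally, let $M$ be analytic and suppose that $w'e_1\in Q(E)$ for some $w'<0$. Since $P$ is convex, for each $t$ the analytic function $w\mapsto\|\partial_t\|^2(t,we_1)-1$ vanishes on $[w',0]$. It then vanishes identically, a contradiction.
\end{proof}

\subsection{Convex Analysis}
A vector $g\in T_xM$ belongs to the subdifferential $\partial f(x)$ of a convex function $f:M\to\R$ if
\begin{equation}\label{eq:sub}
f(z)\ge f(x)+\langle g,\log_xz\rangle,\qquad z\in M.
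\end{equation}
We fix a smooth convex function $\theta:\R\to\R$ with $\theta=0$ on $(-\infty,0]$ and $0<\theta'\le1$ on $(0,\infty)$.

Bump perturbations of a strongly convex function were used in \cite{CB1} to construct hard instances. The function $h$ need not be strongly convex anywhere near the point at which we perturb it. To deal with this, we use the exponential convexification familiar from Carleman estimates \cite[Chapter~VIII]{Hormander}.

\begin{lemma}\label{lem:bump}
Let $E$ be a frame, $\bar y\in\R^{n-1}$ and $t_*\neq0$, and suppose that $\|\partial_t\|>1$ at $(t_*,\bar y)$. For every small $\delta>0$ and every $\nu\in\{\pm e_1,\dots,\pm e_{n-1}\}$, there is a smooth $\psi\ge0$ on $\R\times\R^{n-1}$, with compact support in $\{|y-\bar y|\le2\delta\}$, such that:
\begin{itemize}
\item[(i)] $h+\psi$ is convex for $g_{E'}$, for all frames $E'$ near $E$;
\item[(ii)] $d\psi(0,\bar y)$ is a positive multiple of $\frac1{2t_*}dt+\frac1\delta\langle\nu,dy\rangle$;
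\item[(iii)] $\psi$ is nonincreasing in $t$ for $t\ge t_*$.
\end{itemize}
\end{lemma}

\begin{proof}
We first locate the null directions of $\Hess h$. Let $v=a\partial_t+\sum_i\eta_i\partial_{y_i}$ be a vector at $(t,y)$. Consider the geodesic $\sigma(s)=\Phi_E(t,sy)$ and the Jacobi field $J$ along it with $J(0)=a\gamma'(t)$ and $J'(0)=\sum_i\eta_iE_{i+1}(t)$. Then $J(1)=v$, $J'(1)=\nabla_v\grad h$ and $J'(0)\perp J(0)$. Therefore
\[
\Hess h(v,v)=\int_0^1\big(\|J'\|^2-\langle R(J,\sigma')\sigma',J\rangle\big)\,ds,
\]
where both terms of the integrand are nonnegative. If the integral vanishes, then $J$ is parallel, so $\eta=0$ and $\|v\|=|a|$. Thus a nonzero null vector is a multiple of $\partial_t$ at a point of the closed set $Z:=\{\|\partial_t\|=1\}$.

Let $\delta$ be so small that $\{t_*\}\times\{|y-\bar y|\le2\delta\}$ does not meet $Z$, and put
\[
\varphi(t,y):=-\frac{(t-t_*)^2}{4t_*^2}-\frac{|y-\bar y-\delta\nu/2|^2}{\delta^2},\qquad D:=\{\varphi\ge-1\}.
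\]
On the compact set $D\cap Z$ we have $t\ne t_*$, and hence $\partial_t\varphi\neq0$. For large $N$, the function $\chi:=e^{N\varphi}-e^{-N}$ thus satisfies
\[
\Hess\chi(\partial_t,\partial_t)=Ne^{N\varphi}\big(N(\partial_t\varphi)^2+\Hess\varphi(\partial_t,\partial_t)\big)>0\quad\text{on }D\cap Z.
\]
So $\Hess\chi$ is positive on the null vectors of $\Hess h\ge0$ over $D$. By compactness, $\Hess(h+\varepsilon\chi)$ is positive definite on $D$ for some $\varepsilon>0$. This remains true for $g_{E'}$ when $E'$ is near $E$.

The function $\psi:=\varepsilon\theta(\chi)$ is supported in $D$. On $D$, for each of these metrics,
\[
\Hess(h+\psi)\ge(1-\theta'(\chi))\Hess h+\theta'(\chi)\Hess(h+\varepsilon\chi)\ge0 .
\]
This proves (i). Since $\varphi(0,\bar y)=-1/2$, items (ii) and (iii) follow from the formula for $\varphi$.
\end{proof}

Recurrence makes these perturbations uniform along the whole geodesic. The resulting statement is our main tool.

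\begin{theorem}\label{thm:key}
Let $E$ be a recurrent frame, and let $I\subset\R$ be a compact set such that $we_1\notin Q(E)$ for all $w\in I$. Then there is $\Lambda\ge1$ with the following properties.
\begin{itemize}
\item[(i)] If $d(x,c(\R\times I))\le1/\Lambda$, $\xi\in T_xM$ and $\|\xi\|\le1/\Lambda$, then there is a smooth $\psi\ge0$, supported in $B[x,\Lambda]$ and $\Lambda\|\xi\|$-Lipschitz, such that $h+\psi$ is convex and $\grad\psi(x)=\xi$.
\item[(ii)] If, in addition, $x=c(t,w)$ with $w\in I$ and $\langle\xi,\partial_t\rangle\le-\|\xi\|/2$, then $\psi$ can be chosen so that $\psi(c(t',w))\le\psi(x)$ for all $t'\ge t$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Omega$ be the minimal set containing the class of $E$. After a translation in $t$, it suffices to treat points near $(0,we_1)$, uniformly over the metrics $g_{E'}$ with $E'\in\Omega$. As $\Omega\times I$ is compact, it is enough to find a constant that works in a neighborhood of each pair $(E',w)$.

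Fix such a pair. The condition that $\|\partial_t\|>1$ at $(0,we_1)$ defines an open subset of $\Omega$, which is nonempty because $we_1\notin Q(E)$. Both half-orbits of $E'$ meet this subset. Hence there are $t_-<0<t_+$ such that, for $g_{E'}$, we have $\|\partial_t\|>1$ at $(t_\pm,we_1)$.

Apply Lemma~\ref{lem:bump} with $t_*=t_\pm$ and all choices of $\nu$. We obtain finitely many functions $\psi_i$ whose differentials at $(0,we_1)$ positively span the cotangent space. Consequently, there is $\rho>0$ such that, for all nearby frames and all nearby points $x$, every $\xi\in T_xM$ can be written as
\[
\xi=\sum_ia_i\grad\psi_i(x),\qquad a_i\ge0,\qquad\sum_ia_i\le\|\xi\|/\rho .
\]
Put $\psi:=\sum_ia_i\psi_i$. If $\|\xi\|\le\rho$, then $h+\psi$ is a convex combination of the convex functions $h$ and $h+\psi_i$. The Lipschitz constants of the $\psi_i$, and the distances from $x$ to the points of their supports, are uniformly bounded for nearby frames. This proves (i).

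For (ii), use only $t_*=t_-$. As $\delta\to0$, the cones generated by the covectors $\frac1{2t_-}dt\pm\frac1\delta dy_i$ exhaust the open half-space of covectors that are negative on $\partial_t$. For small $\delta$, all unit covectors with value at most $-1/2$ on $\partial_t$ therefore lie in the interior of the cone. The same argument applies to them, and Lemma~\ref{lem:bump}(iii) gives the additional property.
\end{proof}

The next result assembles one objective from a sequence of convex functions. Constructions of convex functions from nested convex sets are classical; see \cite{BP} for a smooth planar version and its history.

\begin{proposition}[Interpolation]\label{prop:interp}
Let $\{x^k\}$ be distinct points of $M$, let $b_k\to\infty$, and let $H_k:M\to\R$ be smooth with positive definite Hessian. Assume that:
\begin{itemize}
\item[(i)] $H_k(x^l)\le H_k(x^k)$ whenever $b_l\le b_k$;
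\item[(ii)] for every compact set $C$, we have $\max_CH_k<H_k(x^k)$ for all large $k$.
\end{itemize}
Then, for every smooth convex $\bar f$ and every compact set $\bar C$, there is a smooth convex $u\ge0$ that vanishes on $\bar C$ and such that $\grad(\bar f+u)(x^k)$ is a positive multiple of $\grad H_k(x^k)$ for all large $k$.
\end{proposition}

\begin{proof}
Fix $o\in M$. After discarding finitely many indices, (ii) provides radii $R_k\to\infty$ such that $\bar C\subset B[o,R_k]$ and $H_k<H_k(x^k)$ on $B[o,R_k]$. Relabel the remaining indices as $1,2,\dots$ so that $\{b_k\}$ is nondecreasing, and put $C_k:=B[o,R_k]\cup\{x^l:l<k\}$.

Add to $H_k$ a small positive multiple of a smooth function that equals $1$ near $x^k$ and has compact support disjoint from $C_k$. This preserves convexity and the gradient at $x^k$. By (i), we now have $\max_{C_k}H_k<H_k(x^k)$.

Set $f_0:=\bar f$. Given $f_{k-1}$, let $\zeta:=\grad f_{k-1}(x^k)$ and $u_k:=\frac12d^2(\cdot,\exp_{x^k}\zeta)$, so that $\grad u_k(x^k)=-\zeta$. For large $A_k>0$, the convex function
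\[
G_k:=A_k\big(H_k-H_k(x^k)\big)+u_k-u_k(x^k)+1
\]
is negative on $C_k$. Define $f_k:=f_{k-1}+\theta(G_k)/\theta'(1)$. Then $\grad f_k(x^k)=A_k\grad H_k(x^k)$, and $f_k=f_{k-1}$ near $C_k$. Hence the sum $u:=\sum_k\theta(G_k)/\theta'(1)$ is locally finite, and its terms of index greater than $k$ do not change the gradient at $x^k$.
\end{proof}

\section{Subgradient Method}\label{sec:method}

We consider the problem of minimizing a convex function $f:M\to\R$, and write $f^*:=\inf f$, $S:=\arg\min f$ and $[f\le a]:=\{x:f(x)\le a\}$.

\subsection{Method}
The method depends on a sequence $\{\lambda_k\}$ of positive step-sizes.

\medskip
\noindent\textbf{Subgradient Method (SM)}\\
\textbf{Step 0:} Take $x^0\in M$ and put $k=0$.\\
\textbf{Step 1:} If $x^k\in S$, stop. Otherwise, pick $g^k\in\partial f(x^k)$.\\
\textbf{Step 2:} Put $s^k:=-g^k/\|g^k\|$ and $x^{k+1}:=\exp_{x^k}(\lambda_ks^k)$. Increase $k$ by one and go to Step 1.
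\medskip

The method is \emph{finite} if it stops. We say that $M$ satisfies (S1), or (S2), if that statement holds for (SM) on $M$, for all convex functions, starting points, choices of subgradients and step-sizes satisfying \eqref{eq:steps}.

We call $\{x^k\}$ an \emph{escape sequence} if it leaves every compact set, the numbers $\lambda_k:=d(x^k,x^{k+1})$ are positive and tend to $0$, and the following holds. For every smooth convex $\bar f$ and every compact $\bar C$, there is a smooth convex $u\ge0$, vanishing on $\bar C$, such that a tail of $\{x^k\}$ is generated by (SM) for $f=\bar f+u$ with the step-sizes $\lambda_k$.

These step-sizes satisfy \eqref{eq:steps}, since the sequence is unbounded. Fix $o\in M$. The choice $\bar f=\frac12d^2(\cdot,o)$, $\bar C=\{o\}$ gives a smooth strongly convex $f$ with $S=\{o\}$. The choice $\bar f=\theta(d^2(\cdot,o)-1)$, $\bar C=B[o,1]$ gives $S=B[o,1]$. In both cases $f(x^k)\to\infty$. Thus \emph{a manifold with an escape sequence satisfies neither} (S1) \emph{nor} (S2).

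\subsection{Divergence analysis}
Given a frame $E$, define
\[
r:=\sqrt{1+d^2(\cdot,\gamma(0))},\qquad F_b:=h+\frac rb-b\quad(b>0).
\]
Each $F_b$ is smooth with positive definite Hessian. Since $F_b(x)$ is strictly decreasing in $b$, there is a unique $b(x)>0$ with $F_{b(x)}(x)=0$, which we call the \emph{level} of $x$. For $x=\Phi_E(t,y)$, we have
\begin{equation}\label{eq:level}
b(x)\le b\iff F_b(x)\le0,\qquad\qquad b(x)^2\ge r(x)\ge\max\{1,|t|\}.
\end{equation}

\begin{proposition}\label{prop:criterion}
Let $\{x^k\}$ be distinct points that leave every compact set, with $d(x^k,x^{k+1})\to0$, and put $b_k:=b(x^k)$. Suppose that there are smooth functions $\psi_k\ge0$, with $h+\psi_k$ convex, such that:
\begin{itemize}
\item[(E1)] $-\grad(F_{b_k}+\psi_k)(x^k)$ is a positive multiple of $\log_{x^k}x^{k+1}$;
\item[(E2)] each compact set meets only finitely many of the supports of the $\psi_k$;
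\item[(E3)] for $x=x^k$ and every other term $z$ of the sequence in the support of $\psi_k$, at least one of the following holds:
\begin{align}
|h(z)-h(x)|&\ge\psi_k(z)-\psi_k(x)+d(z,x)/b_k,\label{eq:A}\\
h(z)-h(x)&>d(z,x)/b_k.\label{eq:B}
\end{align}
\end{itemize}
Then $\{x^k\}$ is an escape sequence.
\end{proposition}

\begin{proof}
By \eqref{eq:level}, $b_k\to\infty$. In view of (E1), it suffices to check the hypotheses of Proposition~\ref{prop:interp} for $H_k:=F_{b_k}+\psi_k$. On a compact set and for large $k$, we have $\psi_k=0$ and $F_{b_k}<0\le H_k(x^k)$. This gives hypothesis (ii).

For (i), let $x=x^k$ and let $z$ be another term with $b(z)\le b_k$, so that $F_{b_k}(z)\le0=F_{b_k}(x)$. If $\psi_k(z)=0$, then $H_k(z)\le H_k(x)$. Otherwise (E3) applies. Since $r$ is $1$-Lipschitz, \eqref{eq:B} would imply $F_{b_k}(z)>0$. So \eqref{eq:A} holds, and
\[
F_{b_k}(x)-F_{b_k}(z)=|F_{b_k}(x)-F_{b_k}(z)|\ge|h(z)-h(x)|-\frac{d(z,x)}{b_k}\ge\psi_k(z)-\psi_k(x).\qedhere
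\]
\end{proof}

If $E$ is recurrent, the frames $E(t)$ lie in a compact set modulo isometries. Hence there is $K\ge1$ such that, at every $x\in c(\R\times[-1,1])$,
\begin{equation}\label{eq:K}
\|\partial_t\|\le K,\qquad\exp_x\text{ is $K$-Lipschitz on }\{v\in T_xM:\|v\|\le5\}.
\end{equation}

We can now prove the splitting theorem. The geodesic given by Lemma~\ref{lem:frame} may bound a flat region, so perturbations are available on one side of it only. The iterates will alternate between the two sides. On the favorable side their distance to the geodesic follows a sawtooth, which keeps nearby iterates at different levels.

\begin{theorem}\label{thm:main}
Suppose that $M$ contains a geodesic ray that is bounded modulo isometries and is not tangent to the Euclidean de Rham factor. Then $M$ has an escape sequence. In particular, $M$ satisfies neither {\rm(S1)} nor {\rm(S2)}.
\end{theorem}

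\begin{proof}
Let $E$ be the frame of Lemma~\ref{lem:frame}. For $j\ge1$, put $q_j:=4^{-j}$, and let $\Lambda_j$ be the constant of Theorem~\ref{thm:key} for $I=[2q_j,3q_j]$. Define
\[
L_j:=2\Lambda_j+4,\qquad\mu_j:=\frac{q_j}{7+KL_j/q_j},\qquad N_j:=\Big\lceil\frac{16KL_j\Lambda_j}{\mu_j}\Big\rceil,
\]
and $\tau_j:=L_j/N_j$, $\eta_j:=\mu_jq_j/(12N_j)$. Then $\mu_j\le q_j/7$ and
\begin{equation}\label{eq:small}
\max\{K\tau_j,\eta_j\}\le\mu_j/(16\Lambda_j).
\end{equation}

\emph{The sequence.} Divide the indices $m=0,1,\dots$ into consecutive finite stages $j=1,2,\dots$, and put $t_{m+1}:=t_m+\tau_j$ for $m$ in stage $j$. By taking $t_0$ large and each stage long enough, we arrange that the first time $T_j$ of stage $j$ satisfies
\begin{equation}\label{eq:late}
T_j\ge L_j+(4K/\eta_j)^2 .
\end{equation}
For $m$ in stage $j$, let $i\in\{0,\dots,N_j-1\}$ be the residue of $m$ modulo $N_j$, and put
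\[
p_m:=q_j(2+i/N_j),\qquad x_m^-:=c(t_m,-q_j),\qquad\bar x_m^+:=c(t_m,p_m).
\]
With $\alpha_m:=1+p_m/q_j\le4$, define
\[
x_m^+:=\exp_{x_m^-}\big(-\alpha_m\grad F_{b(x_m^-)}(x_m^-)\big).
\]
Since $-\alpha_m\grad h(x_m^-)=\log_{x_m^-}\bar x_m^+$, it follows from \eqref{eq:level} and \eqref{eq:K} that $d(x_m^+,\bar x_m^+)\le4K/\sqrt{t_m}$. By \eqref{eq:late}, for all $l$ and $j$,
\begin{equation}\label{eq:err}
d(x_l^+,\bar x_l^+)\le\eta_j\qquad\text{if }t_l\ge T_j-L_j .
\end{equation}
In particular, all these errors are at most $1$.

We apply Proposition~\ref{prop:criterion} to the sequence $x_0^-,x_0^+,x_1^-,x_1^+,\dots$. It leaves every compact set, and its steps in stage $j$ have length at most $4q_j+\eta_j+K\tau_j$, which tends to $0$. At the points $x_m^-$ we take $\psi=0$, and (E1) holds by the definition of $x_m^+$.

\emph{The perturbation at $x:=x_m^+$.} Let $m$ be in stage $j$, and put $b:=b(x)$. By \eqref{eq:level} and \eqref{eq:late}, $1/b\le\eta_j$. Write the next point as $x':=c(t_m+\tau_j,-q')$, and put $\beta:=p_m/(p_m+q')$ and
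\[
\xi:=-\beta\log_xx'-\grad F_b(x)=\log_x\pi(x)-\log_xx''-\tfrac1b\grad r(x),
\]
where $x''$ is the point at fraction $\beta$ of the segment from $x$ to $x'$. The point at the same fraction of the segment from $\bar x_m^+$ to $c(t_m,-q')$ is $\gamma(t_m)$. By convexity of the distance, $d(x'',\gamma(t_m))\le\eta_j+K\tau_j$. Also $d(\pi(x),\gamma(t_m))\le\eta_j$. Since $\log_x$ is $1$-Lipschitz, \eqref{eq:small} gives
\[
\|\xi\|\le3\eta_j+K\tau_j\le\mu_j/(4\Lambda_j).
\]
Theorem~\ref{thm:key}(i) provides $\psi$ with $\grad\psi(x)=\xi$, supported in $B[x,\Lambda_j]$ and $(\mu_j/4)$-Lipschitz. Then (E1) holds. The support lies in $\{t\ge T_j-L_j\}$, so (E2) follows from \eqref{eq:late}.

\emph{Verification of} (E3). Let $z\in B[x,\Lambda_j]$ be another term of the sequence. Put $\bar z:=\bar x_l^+$ if $z=x_l^+$, and $\bar z:=z$ if $z=x_l^-$. Write $\bar z=c(t_l,w)$ and $\Delta:=\big||w|-p_m\big|$. We have $|t_l-t_m|\le\Lambda_j+2=L_j/2$, so $d(z,\bar z)\le\eta_j$ by \eqref{eq:err}.

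Suppose first that $z=x_l^+$ with $l$ in stage $j$. Then $1\le|l-m|\le N_j/2$, so the residues of $l$ and $m$ differ by at least $|l-m|$. Hence $\Delta\ge q_j|l-m|/N_j$. For any other $z$, either $|w|\le q_j$ or $|w|\ge4q_j$, and hence $\Delta\ge q_j$. In both cases,
\[
\Delta\ge q_j/N_j,\qquad|t_l-t_m|\le L_j\Delta/q_j,\qquad|w-p_m|\le7\Delta .
\]
Therefore $\bar d:=d(\bar z,\bar x_m^+)$ satisfies $\Delta\le\bar d\le(7+KL_j/q_j)\Delta$. It follows that
\[
|h(\bar z)-h(\bar x_m^+)|=\tfrac12(|w|+p_m)\Delta\ge q_j\Delta\ge\mu_j\bar d,\qquad\eta_j\le\mu_j\bar d/12 .
\]
All the points involved lie in the convex set $\{d(\cdot,\gamma)\le2\}$, on which $h$ is $2$-Lipschitz. Thus
\[
|h(z)-h(x)|\ge\mu_j\bar d-4\eta_j\ge\tfrac23\mu_j\bar d>0,\qquad d(z,x)\le\bar d+2\eta_j\le\tfrac76\bar d .
\]
This shows that $z\neq x$. As the points $x_m^-$ are clearly distinct, so are all the terms of the sequence. Moreover,
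\[
|h(z)-h(x)|\ge\tfrac12\mu_j\,d(z,x)\ge(\tfrac14\mu_j+\eta_j)\,d(z,x)\ge\psi(z)-\psi(x)+d(z,x)/b,
\]
which is \eqref{eq:A}.
\end{proof}

\begin{remark}\label{rem:pinched}\;
\begin{itemize}
\item[(i)] Let $N$ be any complete manifold of nonpositive curvature whose universal cover satisfies (S1) or (S2). By Theorem~\ref{thm:main}, every closed geodesic of $N$ lifts to a line that splits off isometrically. This is the conclusion of the Cheeger--Gromoll theorem \cite{CG} for lines in nonnegative curvature.
\item[(ii)] The construction uses only \eqref{eq:K} and the conclusion of Theorem~\ref{thm:key}(i) for the intervals $[2q,3q]$. Both hold for every frame if $-\kappa^2\le\sec_M\le-\kappa_0^2<0$, with no symmetry assumption. Indeed, \eqref{eq:K} follows from Jacobi field comparison, and $\Hess h$ is uniformly positive definite on $\{d(\cdot,\gamma)\ge q\}$. For $\xi\ne0$ one takes
\[
\psi=C\|\xi\|\,\theta\big(q^2/4-d^2(\cdot,p)\big),\qquad p=\exp_x\big(q\xi/(4\|\xi\|)\big),
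\]
where $C=C(q)$ is chosen so that $\grad\psi(x)=\xi$. The Hessian of $\psi$ is bounded below by a constant multiple of $-\|\xi\|$. Hence all Hadamard manifolds of pinched negative curvature have escape sequences.
\end{itemize}
\end{remark}

The step-sizes just constructed are not monotone. When perturbations are available on both sides of the geodesic, the width of the zigzag can be moved from one side to the other while the step-size stays constant.

\begin{theorem}\label{thm:monotone}
Under the hypothesis of Theorem~\ref{thm:main}, assume also that $M$ is real analytic. Then $M$ has an escape sequence with nonincreasing step-sizes.
\end{theorem}

\begin{proof}
Let $E$ be the frame of Lemma~\ref{lem:frame}, so that $we_1\notin Q(E)$ for all $w\ne0$. There is $\bar w\in(0,1]$ such that, for all $t$, all $w,w',\tau\in[-\bar w,\bar w]$ and $x=c(t,w)$,
\begin{gather}
\tau^2/2\le d^2(x,c(t+\tau,w'))-(w-w')^2\le2\tau^2,\label{eq:dist}\\
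\|\log_xc(t+\tau,w')-\log_xc(t,w')-\tau\partial_t\|\le|\tau|/10 .\label{eq:log}
\end{gather}
Indeed, the $\tau$-derivative of the squared distance vanishes at $\tau=0$, because $\partial_tc\perp\partial_wc$. At $w=w'=\tau=0$, its second derivative is $2$, and the $\tau$-derivative of the logarithm is $\partial_t$. The estimates follow by continuity, uniformly in $t$ because $E$ is recurrent.

\emph{The sequence.} We take $x^k=c(t_k,w_k)$, with $t_k$ increasing and the signs of $w_k$ alternating. The indices are divided into stages, labeled by the integers $j$ with $3\cdot4^{-j}\le\bar w$. For stage $j$, put $q:=4^{-j}$, and let $\Lambda$ be the constant of Theorem~\ref{thm:key} for $I=\{q/2\le|w|\le3q\}$. Choose successively $a>0$, $\varepsilon>0$ and an integer $N$ such that
\[
a\le\frac q{100},\quad8K\Lambda^2\sqrt a\le\frac{q^2}{10},\quad\varepsilon\le\frac a3,\quad8K\Lambda^2\sqrt\varepsilon\le\frac{qa}4,\quad N\sqrt{q\varepsilon}>\Lambda .
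\]
The stage consists of finitely many blocks of $2N+1$ consecutive indices. If $k$ has position $i\in\{0,\dots,2N\}$ in its block, we set
\[
|w_k|:=m_k-(-1)^ia-\varepsilon\Big(1+\frac i{2N}\Big),\qquad m_k:=\begin{cases}2q,&w_k>0,\\ q,&w_k<0.\end{cases}
\]
Blocks have odd length. So, on a given side of $\gamma$, the sign in front of $a$ is constant within a block and changes from one block to the next.

Put $\lambda_k:=3q$, except at the last index of the stage, where $\lambda_k:=|w_k|+|w_{k+1}|+2a$. This last value lies between $q$ and $3q$. Hence $\{\lambda_k\}$ is nonincreasing and tends to $0$. The number $\rho_k:=\lambda_k-|w_k|-|w_{k+1}|$ lies in $[2a,3a]$ if $k$ ends a block, and in $[2\varepsilon,4\varepsilon]$ otherwise. Also,
\[
q\rho_k\le\lambda_k^2-(w_k-w_{k+1})^2\le6q\rho_k\le\bar w^2/2 .
\]
By \eqref{eq:dist} and the intermediate value theorem, there is $\tau_k\in(0,\bar w]$ such that $t_{k+1}:=t_k+\tau_k$ gives $d(x^k,x^{k+1})=\lambda_k$. Furthermore,
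\[
\sqrt{q\varepsilon}\le\tau_k\le2\sqrt{\rho_k}.
\]
By \eqref{eq:level}, taking $t_0$ large and each stage long enough, we can arrange that throughout stage $j$
\[
t_k\ge\Lambda+j,\qquad\frac1{b_k}\le\frac{\sqrt{q\varepsilon}}{40},\qquad\frac\Lambda{b_k}\le\omega:=\frac{q\varepsilon}{8N}.
\]

\emph{The perturbation at $x:=x^k$.} Put $\beta:=|w_k|/(|w_k|+|w_{k+1}|)\in[1/4,1]$ and $\xi:=-\beta\log_xx^{k+1}-\grad F_{b_k}(x)$. Since $-\grad h(x)=\beta\log_xc(t_k,w_{k+1})$, inequality \eqref{eq:log} gives
\[
\|\xi+\beta\tau_k\partial_t\|\le\beta\tau_k/10+1/b_k\le\beta\tau_k/5 .
\]
Hence $\langle\xi,\partial_t\rangle\le-\|\xi\|/2$ and $\|\xi\|\le4K\sqrt{\rho_k}$. By the choice of $a$ and $\varepsilon$,
\begin{equation}\label{eq:xi}
\Lambda^2\|\xi\|\le q^2/10,\qquad\text{and}\qquad\Lambda^2\|\xi\|\le qa/4\ \text{ if $k$ does not end a block.}
\end{equation}
Let $\psi$ be given by Theorem~\ref{thm:key}(ii). Then (E1) and (E2) hold.

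\emph{Verification of} (E3). Let $z=x^l\in B[x,\Lambda]$ with $l\ne k$. Then $d(z,x)/b_k\le\omega$ and $\psi(z)-\psi(x)\le\Lambda^2\|\xi\|$. Along a block, $t$ increases by more than $\Lambda$. So only the following cases occur.
\begin{itemize}
\item[(1)] The point $z$ is in another stage or on the other side of $\gamma$. Then $|w_k|$ and $|w_l|$ are within two percent of different powers of $2$, which gives $|h(z)-h(x)|\ge q^2/5$. Inequality \eqref{eq:A} follows from \eqref{eq:xi}.
\item[(2)] The point $z$ is on the same side, in an adjacent block of the same stage. Then $|w_l-w_k|\ge a$, so $|h(z)-h(x)|\ge qa/2$. If $k$ does not end a block, \eqref{eq:A} follows from \eqref{eq:xi}. If it does, then its position $i=2N$ is even, so $|w_l|>|w_k|$ and \eqref{eq:B} holds.
\item[(3)] The point $z$ is on the same side and in the same block. Then $\Delta:=|w_l-w_k|\ge\varepsilon/N$, and $|h(z)-h(x)|\ge q\Delta/2\ge4\omega$. If $l<k$, then $|w_l|>|w_k|$ and \eqref{eq:B} holds. If $l>k$, then
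\[
\psi(z)\le\psi(c(t_l,w_k))+\Lambda\|\xi\|\Delta\le\psi(x)+q\Delta/4,
\]
and \eqref{eq:A} holds.
\end{itemize}
Proposition~\ref{prop:criterion} completes the proof.
\end{proof}

For constant step-sizes, a single plane of negative curvature is already an obstruction.

\begin{theorem}\label{thm:constant}
Let $M$ be any nonflat Hadamard manifold, and let $\lambda,R>0$. There is a smooth convex $f$, whose solution set is compact and contains a ball of radius $R$, such that {\rm(SM)} with $\lambda_k\equiv\lambda$ has a cycle of period two outside $S$.
\end{theorem}

\begin{proof}
Choose a frame $E$ such that $E_1,E_2$ span a plane of negative curvature. The same is true of $E_1(t),E_2(t)$ for small $|t|$. For such $t$ and for $w\neq0$, let $J$ be the Jacobi field $\partial_t$ along $s\mapsto c(t,sw)$. The function $\|J\|^2$ is convex, and at $s=0$ it has value $1$, zero derivative and positive second derivative. Hence $\|\partial_t\|>1$ at $c(t,w)$.

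Put $x^\pm:=c(0,\pm\lambda/2)$, and apply Lemma~\ref{lem:bump} at these points with small $t_*$ of both signs and small $\delta$. Taking convex combinations as in the proof of Theorem~\ref{thm:key}, we find $\sigma,C>0$ with the following property. Every vector at $x^\pm$ of norm at most $\sigma$ is the gradient of a smooth function $\psi^\pm:M\to[0,C]$, supported in $\{\pm y_1>0\}$, with $h+\psi^\pm$ convex.

For $T>0$, let $r_T:=\sqrt{1+d^2(\cdot,\gamma(-T))}$, and choose $\psi^\pm$ with $\grad\psi^\pm(x^\pm)=-\sigma\grad r_T(x^\pm)$. The two supports are disjoint, so $F:=h+\psi^++\psi^-+\sigma r_T$ is convex. It has compact sublevel sets, and $\grad F=\grad h$ at $x^\pm$.

On $B[\gamma(-T),R]$ we have $F\le m:=R^2/2+C+\sigma(R+1)$, whereas $F(x^\pm)\ge\sigma T$. Take $T>m/\sigma$ and $f:=\theta(F-m)$. Then $S=[F\le m]$ contains this ball, $x^\pm\notin S$, and a step of length $\lambda$ sends $x^\pm$ to $x^\mp$.
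\end{proof}

\subsection{Convergence analysis and rigidity}
The next result follows the classical Euclidean argument. It shows that some assumption such as cocompactness is needed for rigidity.

\begin{proposition}\label{prop:positive}
Suppose that, for every compact $C\subset M$, there is $L\ge1$ such that $\exp_p:T_pM\to M$ is $L$-Lipschitz for all $p\in C$. Then $M$ satisfies {\rm(S1)} and {\rm(S2)}. Moreover, under \eqref{eq:steps}, every infinite sequence generated by {\rm(SM)} satisfies $\liminf_kf(x^k)=f^*$.
\end{proposition}

\begin{proof}
Suppose that $f\le f(x^k)$ on $B[p,\delta]$, and let $L$ be a constant for this ball. We claim that
\begin{equation}\label{eq:fejer}
d^2(x^{k+1},p)\le d^2(x^k,p)-2\delta\lambda_k/L+L\lambda_k^2 .
\end{equation}
Write $x=x^k$. The differentials of $\exp_x$ at $\log_xz$ and of $\exp_z$ at $\log_zx$ are adjoint, because the Wronskian of two Jacobi fields is constant. So the former has norm at most $L$ for $z\in B[p,\delta]$. Hence $\exp_x$ maps the ball of radius $\delta/L$ about $\log_xp$ into $B[p,\delta]$. Applying \eqref{eq:sub} with $\log_xz=\log_xp-(\delta/L)s^k$, we get $\langle s^k,\log_xp\rangle\ge\delta/L$.

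Next, let $J$ be a Jacobi field along a geodesic from $p$, with $J(0)=0$. The function $\|J\|$ is convex on $[0,\infty)$, and $\|J(s)\|\le Ls\|J'(0)\|$. Thus $\|J\|'(1)\le L\|J'(0)\|\le L\|J(1)\|$. This means that the Hessian of $\frac12d^2(\cdot,p)$ is at most $L$, and \eqref{eq:fejer} follows from Taylor's formula.

Under \eqref{eq:steps}, inequality \eqref{eq:fejer} cannot hold for all large $k$ with fixed $p$ and $\delta$. Taking $B[p,\delta]\subset S$ gives (S2). Taking $B[p,\delta]\subset[f\le a]$ shows that, for each $a>f^*$, an infinite sequence visits $[f\le a]$ infinitely often.

Finally, let $S$ be nonempty and compact, and let $\varepsilon>0$. The sublevel sets of $f$ are compact \cite[Proposition~2.2]{BCLM}. So there is $a>f^*$ such that $d(\cdot,S)\le\varepsilon$ on $[f\le a]$. Choose $\delta>0$ such that $[f\le a]$ contains the $\delta$-neighborhood of $S$, and let $k$ be large. If $f(x^k)>a$, then \eqref{eq:fejer}, with $p$ the projection of $x^k$ onto $S$, gives $d(x^{k+1},S)\le d(x^k,S)$. Otherwise, $d(x^{k+1},S)\le\varepsilon+\lambda_k$. The second case occurs infinitely often, so $\limsup_kd(x^k,S)\le\varepsilon$.
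\end{proof}

\begin{remark}\;
\begin{itemize}
\item[(i)] Let $\Sigma$ be a nonflat Hadamard surface whose curvature has compact support. Geodesics that start in a compact set leave this support for good after a bounded time, and from then on their Jacobi fields are affine. Hence $\Sigma$, and therefore $\Sigma\times\R^{n-2}$, satisfies the hypothesis of Proposition~\ref{prop:positive}.
\item[(ii)] In $\R^n$ we have $L=1$, and \eqref{eq:fejer} gives Shor's finite termination theorem for $\lambda_k\equiv\lambda<2\delta$. By Theorem~\ref{thm:constant}, this theorem characterizes $\R^n$ among all Hadamard manifolds.
\end{itemize}
\end{remark}

\begin{corollary}\label{cor:rigid}
For a Hadamard manifold $M$ with cocompact isometry group, the following are equivalent:
\begin{itemize}
\item[(i)] $M$ is isometric to $\R^n$;
\item[(ii)] $M$ satisfies {\rm(S1)};
\item[(iii)] $M$ satisfies {\rm(S2)};
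\item[(iv)] under \eqref{eq:steps}, $\liminf_kf(x^k)=f^*$ for every convex $f$ and every infinite sequence generated by {\rm(SM)};
\item[(v)] under \eqref{eq:steps}, every sequence generated by {\rm(SM)} for a smooth strongly convex function is bounded.
\end{itemize}
If $M$ is real analytic, in particular if it is homogeneous, the equivalence remains true when {\rm(ii)--(v)} are restricted to nonincreasing step-sizes.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:positive}, (i) implies (ii)--(v). If $M$ is not flat, it has a non-Euclidean unit vector, and the corresponding ray is bounded modulo isometries. Theorem~\ref{thm:main}, or Theorem~\ref{thm:monotone} in the analytic case, provides an escape sequence. The two objectives described after the definition of escape sequences then violate (ii)--(v).
\end{proof}

\section{Conclusions}\label{sec:concl}

Among Hadamard manifolds with cocompact isometry group, Shepilov's theorem holds only in Euclidean space. On the others, the conclusions of \cite{BCLM,FLP,Wang} really need an extra hypothesis, such as bounded iterates or square-summable step-sizes, and neither smoothness nor strong convexity of the objective can replace it. A lower curvature bound does not separate the good manifolds from the bad ones: both $\Sigma\times\R^{n-2}$ and hyperbolic space have one, and the theorem holds only on the former.

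We leave three questions open. The first is whether the step-sizes in Theorem~\ref{thm:main} can be made nonincreasing without analyticity. The second is whether a Hadamard manifold with no Euclidean factor that satisfies (S1) must have a compact isometry group. Theorem~\ref{thm:main} excludes axial isometries, but it does not treat parabolic ones. The third is to find an exact geometric criterion for (S1) in the absence of symmetry, between the sufficient condition of Proposition~\ref{prop:positive} and the obstructions of Theorem~\ref{thm:main} and Remark~\ref{rem:pinched}.

\end{document}
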